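# The Costs of Privacy and of Agnostic Learning Can Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Ye (2025) proved that, for total binary classes, the sample complexity of private agnostic learning is essentially a sum: the private realizable sample complexity $m$ plus the non-private agnostic sample complexity. We ask whether privacy and noise are still paid for separately when concepts may be partial or may take many labels.

We show that the two costs can multiply. We construct a partial class of VC dimension one, and a total class of Natarajan dimension one, that are privately learnable to error $1/d$ from $\widetilde O(d)$ samples and agnostically learnable without privacy from $\widetilde O(1/\alpha^2)$ samples. Private agnostic learning of either class needs $\Omega(d/\alpha^2)$ samples. More generally, we determine the worst-case cost of a private realizable-to-agnostic transformation up to logarithmic factors. It is $m/\alpha+\varepsilon m/\alpha^2$ under approximate privacy, but only $m/\alpha+1/\alpha^2$ under pure privacy.

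## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) limits the influence of any one record on the output of an algorithm. Private learning (Kasiviswanathan et al., 2011) imposes this limit on a learner. In the *realizable* setting, the data are labeled by a concept from a known class $\mathcal C$. In the *agnostic* setting, the data are arbitrary and the learner competes with the best concept up to an excess error $\alpha$.

A private agnostic learner solves two easier problems: private realizable learning, with sample complexity $m$, and non-private agnostic learning, with sample complexity $m_{\rm ag}$. For total binary classes, Li, Wang and Ye (2025) showed that $\widetilde O(m+m_{\rm ag})$ samples suffice for every privacy parameter $\varepsilon\le1$. They concluded that privacy is costly only in the realizable part of the problem.

This conclusion makes sense for any classification problem, including multiclass problems and partial concept classes (Alon et al., 2021). It needs one simple correction there. The $k$ constant functions can be learned exactly under pure privacy from $O(\log k/\varepsilon)$ samples, while their agnostic problem needs $\Omega(\log k/\alpha\varepsilon)$. We must therefore allow a factor $1/\alpha$ in front of $m$. Does $\widetilde O(m/\alpha+m_{\rm ag})$ always suffice, or can privacy and noise interact more strongly?

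### 1.1 Results

Our main result is that the sample complexity can be essentially the product $m\cdot m_{\rm ag}$.

**Theorem 1.1 (Informal Version of Theorem 3.6).** *For every large $d$, there are a partial binary class of VC dimension one and a total class of Natarajan dimension one with the following sample complexities, for $\alpha,\varepsilon\ge1/d$ and $\delta=d^{-4}$.*

| Task | Sample complexity |
|---|---|
| $(\varepsilon,\delta)$-private realizable learning | $\widetilde O(d/\varepsilon)$ |
| Non-private agnostic learning | $\widetilde O(1/\alpha^2)$ |
| $(\varepsilon,\delta)$-private agnostic learning | $\Omega(d/\alpha^2+d/\alpha\varepsilon)$ |

The lower bound is information-theoretic and applies to all learners, including improper ones. The realizable learner uses $\delta>0$. Our second result shows that this is necessary: under pure privacy, the corrected additive bound holds for every class.

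**Theorem 1.2 (Informal Version of Theorem 4.4).** *For any class, an $\varepsilon$-DP realizable learner with error $\alpha$ and sample complexity $m$ yields an $\varepsilon$-DP agnostic learner with excess error $O(\alpha)$ and sample complexity $\widetilde O(m/\alpha+1/\alpha^2)$. This is optimal up to logarithmic factors.*

To calibrate Theorem 1.1, we also show that $O(m/\alpha+\varepsilon m/\alpha^2)$ samples always suffice for excess error $\widetilde O(\alpha)$ under approximate privacy (Theorem 5.1). The separation is therefore the largest possible in both $\alpha$ and $\varepsilon$, up to logarithmic factors.

### 1.2 Related Work

**Realizable-to-agnostic transformation:** The relabeling method is due to Beimel et al. (2015). Alon et al. (2020) extended it to improper learners, and Li et al. (2025) obtained the additive bound. These works treat total binary classes. Bun et al. (2023) gave a transformation with polynomial overhead through replicability. Without privacy, Cohen et al. (2025) proved an additive bound for multiclass learning in which the $1/\alpha^2$ term depends only on the Natarajan dimension. Theorem 1.1 rules out a private analogue of their bound.

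**Privacy for partial and multiclass classes:** Moran, Shlimovich and Yan (2026) constructed a partial class that can be learned from one labeled example but cannot be learned privately. Our class also contains a prediction rule that one example reveals and privacy hides. The additional difficulty is that our class must be privately learnable, at a cost independent of $\alpha\ge1/d$, on every realizable distribution. Like them, we obtain a total class by giving each concept its own label, as in Pabbaraju (2024).

**Techniques:** Our lower bound uses the principle that subsampling makes a private algorithm stable in distribution (Bun et al., 2023), together with Fourier estimates based on small revealment, in the spirit of Schramm and Steif (2010). Our pure transformation builds on the probabilistic representations of Beimel et al. (2019). Its score combines accuracy with a disagreement penalty, as does the score of Li et al. (2025). Here the penalty absorbs sampling error, as in the offset analysis of Liang et al. (2015).

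## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be countable. A *hypothesis* is a function $\mathcal X\to\mathcal Y$. A *concept* may also take the undefined value $\star$, which always counts as an error. A class is *total* if none of its concepts takes this value. All classes are nonempty.

We identify a concept or hypothesis with the set of examples $(x,y)$ that it labels correctly. Thus $\mathcal D(h)=1-\mathrm{err}_{\mathcal D}(h)$ is the accuracy of $h$ under a distribution $\mathcal D$, and $\mathcal D(g\setminus h)$ is the probability that $g$ is right and $h$ is wrong. For a dataset $S$, we write $S(\cdot)$ for its empirical distribution. A distribution or dataset is *realizable* if some $c\in\mathcal C$ has accuracy one on it. The letter $C$ denotes a sufficiently large universal constant.

**Definition 2.1 (PAC and Agnostic Learning).** An algorithm is an $(\alpha,\beta)$-*agnostic learner* for $\mathcal C$ if, given i.i.d. examples from any $\mathcal D$, it outputs $h$ with $\mathcal D(h)\ge\sup_{c\in\mathcal C}\mathcal D(c)-\alpha$ with probability at least $1-\beta$. It is an $(\alpha,\beta)$-*PAC learner* if this holds for all realizable $\mathcal D$.

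The *Natarajan dimension* is the largest number of points that can each be assigned two distinct labels from $\mathcal Y$ so that every choice among these labels is realizable. For binary classes it is the VC dimension.

**Definition 2.2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*DP in entry $i$* if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all $S,S'$ that differ only in entry $i$. It is $(\varepsilon,\delta)$-DP if this holds for every $i$. When $\delta=0$, we call it $\varepsilon$-DP, or *pure*.

We assume $\varepsilon\le1$ throughout, and we use two standard mechanisms.

**Lemma 2.3 (Exponential Mechanism; McSherry and Talwar, 2007).** *Let $q$ be a score on a finite set $H$ that changes by at most $\Delta$ when one entry changes. Selecting $h$ with probability proportional to $\exp(\varepsilon q(h)/2\Delta)$ is $\varepsilon$-DP. With probability $1-\beta$, the selected score is within $(2\Delta/\varepsilon)\ln(|H|/\beta)$ of the maximum.*

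**Lemma 2.4 (Stable Selection; see Bun et al., 2016).** *There is an $(\varepsilon,\delta)$-DP algorithm that receives a list of items and blanks, and either fails or returns an item from the list. If all the items are equal and there are at least $C\log(1/\beta\delta)/\varepsilon$ of them, it returns that item with probability $1-\beta$.*

The next lemma is a variant of one by Karwa and Vadhan (2018).

**Lemma 2.5 (Changing the Distribution).** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP. Let $S\sim\prod_{i\le n}P_i$ and $S'\sim\prod_{i\le n}P_i'$, where $\mathrm{TV}(P_i,P_i')\le\eta$ for all $i$. Put $\varepsilon'=(e^\varepsilon-1)n\eta\le2\varepsilon n\eta$. Then, for every event $O$,*
$$\Pr[\mathcal A(S')\in O]\le e^{\varepsilon'}\big(\Pr[\mathcal A(S)\in O]+n\eta\delta\big).$$

*Proof.* Let $f(u)$ be the probability of $O$ when entry $i$ has law $(1-u)P_i+uP_i'$ for all $i$. Let $\phi_i(z)$ be this probability with entry $i$ fixed to $z$. Privacy gives $\sup\phi_i\le e^\varepsilon\inf\phi_i+\delta$, and $\inf\phi_i\le f(u)$. Hence
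$$f'(u)\le\eta\sum_i(\sup\phi_i-\inf\phi_i)\le\varepsilon'f(u)+n\eta\delta.$$
Grönwall's inequality on $[0,1]$ gives the claim. ∎

Exchanging an entry with an independent copy gives the following well-known fact.

**Lemma 2.6 (DP Generalization).** *Let $h=\mathcal A(z_1,\dots,z_n)$, where the inputs are i.i.d. from $P$ and $\mathcal A$ is $(\varepsilon,\delta)$-DP in entry $i$. Then*
$$\Pr[z_i\in h]\le e^\varepsilon\,\mathbb E P(h)+\delta\qquad\text{and}\qquad \mathbb E\,\mathrm{err}_P(h)\le e^\varepsilon\Pr[z_i\notin h]+\delta .$$

## 3 The Separation

Our class offers two ways to predict. The first is to find the correct one among $2^d$ coordinates. When the labels are noisy, this costs $d/\alpha^2$ samples. The second is to find any one of many *keys*, each of which decodes the label. Every correctly labeled example exposes some keys, so non-private learning is easy. A private learner, however, can use a key only if many examples expose it.

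We index the keys by small sets of coordinates, and let an example expose a key whenever those coordinates agree on it. On a realizable distribution there are then two cases. If many coordinates are nearly perfect, a small set of them agrees on most examples and exposes a common key. If few are nearly perfect, selecting among them is cheap. Noise removes both options: the coordinates can be independent, so that no key is common, while their accuracies differ by only $O(\alpha)$.

**The classes.** Fix a sufficiently large $d$, and put
$$N=2^d,\qquad r=\lceil12\log_2d\rceil,\qquad K=2^r.$$
Let $\mathcal R$ be the family of $r$-element subsets of $[N]$. We view $\Lambda=\mathcal R\times[K]$ as the cells of a matrix with rows indexed by $\mathcal R$. An instance is a pair $x=(v,w)$, with $v\in\{\pm1\}^N$ and $w\in\{-1,0,1\}^\Lambda$, such that

- every row $w_R$ has a nonzero entry, and
- $w_R$ has no zero entry whenever $v$ is constant on $R$.

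For $j\in[N]$ and $\theta\in\{\pm1\}^\Lambda$, define
$$c_{j,\theta}(v,w)=\begin{cases}v_j&\text{if }w_e\in\{0,v_j\theta_e\}\text{ for all }e\in\Lambda,\\ \star&\text{otherwise.}\end{cases}$$
These concepts form the partial class $\mathcal C_d$. The total class $\overline{\mathcal C}_d$ consists of the concepts $\bar c_{j,\theta}$ obtained by replacing $\star$ with the new label $(j,\theta)$. We call this label the *name* of the concept.

The keys are the rows $\theta_R$. For $\kappa\in\{\pm1\}^K$, define the decoder $g_{R,\kappa}(v,w)=w_{R,k}\kappa_k$, where $k$ is the first nonzero position of $w_R$. The definitions give two facts.

- **(F1)** For every $R$, the decoder $g_{R,\theta_R}$ agrees with $c_{j,\theta}$ wherever the latter is defined.
- **(F2)** If $c_{j,\theta}(v,w)=y\in\{\pm1\}$ and $v$ is constant on $R$, then $yw_R=\theta_R$.

Since $N\ge2r$, every $v$ is constant on some $R$. One binary labeled example therefore determines the only possible binary label of any other point. It follows that $\mathcal C_d$ has VC dimension one. In a Natarajan-shattered pair, each assigned label is used by two different concepts, so it is not a name. Hence $\overline{\mathcal C}_d$ has Natarajan dimension one.

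We first show that the two easier problems are cheap.

**Lemma 3.1 (Non-Private Agnostic Learning).** *Both classes have an $(\alpha,\beta)$-agnostic learner with sample complexity $O(\log(1/\alpha\beta)/\alpha^2)$.*

*Proof.* Each of the first $\lceil(4/\alpha)\ln(2/\beta)\rceil$ examples proposes a hypothesis. An example labeled by a name proposes the named concept. An example with $y\in\{\pm1\}$ proposes $g_{R,yw_R}$, for some $R$ on which $v$ is constant.

Let $c$ be an optimal concept. If the examples in $c$ labeled by its name have mass at least $\alpha/4$, then $c$ is proposed with probability $1-\beta/2$. Otherwise, suppose the examples in $c$ with binary labels have mass at least $\alpha/4$. By (F1) and (F2), with probability $1-\beta/2$ some proposal has accuracy at least $\mathcal D(c)-\alpha/4$. In the remaining case $\mathcal D(c)\le\alpha/2$, and every proposal has excess error at most $\alpha/2$.

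We use fresh examples to estimate the accuracies of all proposals within $\alpha/4$, and return the best. Hoeffding's inequality gives the stated bound. ∎

> **Algorithm 1: $\mathcal A_{\rm Realizable}$**
>
> Each mechanism uses privacy parameter $\varepsilon/4$, and each stable selection uses $\delta/2$. Step 1 is omitted for $\mathcal C_d$.
>
> 1. Apply stable selection to the labels that are names. If it returns $(j,\theta)$, output $\bar c_{j,\theta}$.
> 2. Say that an example *exposes* $R$ if $y\in\{\pm1\}$ and $v$ is constant on $R$. Select $R$ by the exponential mechanism, with score equal to the number of examples that expose it. Apply stable selection to the vectors $yw_R$ of those examples. If it returns $\kappa$, output $g_{R,\kappa}$.
> 3. Select $j$ by the exponential mechanism, with score equal to minus the number of examples with $y=-v_j$. Output $(v,w)\mapsto v_j$.

**Lemma 3.2 (Privacy and Utility of $\mathcal A_{\rm Realizable}$).** *For both classes, Algorithm 1 is an $(\varepsilon,\delta)$-DP $(1/d,\beta)$-PAC learner when it is given $n\ge Cd\log(d/\beta\delta)/\varepsilon$ examples.*

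*Proof.* Privacy follows from composition. Let the target have parameters $(j^*,\theta)$, and let $\nu$ be the probability that the label is a name. Any output of Step 1 is the target. If $\nu\ge1/2d$, then a Chernoff bound and Lemma 2.4 show that Step 1 produces an output with probability $1-\beta$.

Now assume $\nu<1/2d$. By (F1) and (F2), any output of Step 2 has error at most $\nu$. Put $e_j=\Pr[y=-v_j]$ and $G=\{j:e_j\le1/4r\}$.

Suppose $|G|\ge r$. An $r$-element subset of $G$ is exposed with probability at least $1-\nu-1/4\ge1/2$. By a Chernoff bound, at least $n/3$ examples expose it. Since $\ln|\mathcal R|\le rd$, the selected set is exposed by at least $n/4$ examples. Their vectors are equal by (F2), so Step 2 produces an output. Each of these three assertions fails with probability at most $\beta/3$.

Suppose $|G|<r$. Let $n_j$ count the examples with $y=-v_j$. Since $n_{j^*}=0$, Step 3 selects $j$ with probability at most $\mathbb Ee^{-\varepsilon n_j/8}\le e^{-\varepsilon ne_j/16}$. The probability of selecting some $j$ with $e_j>1/2d$ is therefore at most
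$$2^de^{-\varepsilon n/64r}+re^{-\varepsilon n/32d}\le\beta .$$
Any other selection has error $\nu+e_j\le1/d$. ∎

We turn to the lower bound. Let $Q$ be a distribution of pairs $(v,y)\in\{\pm1\}^N\times\{\pm1\}$ under which $v$ is uniform. Define a distribution $Q^\theta$ on examples as follows. Draw $(v,y)\sim Q$ and an independent uniform column $k\in[K]$. The *mask* $M=M(v,k)\subseteq\Lambda$ consists of column $k$ and all rows on which $v$ is constant. Output $((v,y\theta_M),y)$, where $\theta_M$ equals $\theta$ on $M$ and zero elsewhere.

The concepts $c_{j,\theta}$ and $\bar c_{j,\theta}$ are correct on this example exactly when $v_j=y$. Moreover, every cell $e$ satisfies
$$\Pr[e\in M]\le2^{1-r}+1/K\le\rho:=3d^{-12}.\tag{1}$$

All our hard distributions have binary labels, so we may assume that hypotheses are $\pm1$-valued. There are finitely many such hypotheses. Define
$$\mathrm{cor}(h,P)=2P(h)-1,\qquad \bar h(v)=\mathbb E_{k,\theta}\,h(v,\theta_{M(v,k)})\in[-1,1],$$
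where $k$ and $\theta$ are uniform. The function $\bar h$ does not depend on $Q$. The next lemma says that a private hypothesis does no better than $\bar h$, which ignores $w$.

**Lemma 3.3 (Privacy Hides the Keys).** *Let $\mathcal M$ take $t\le d^3$ examples and be $(1,\delta_i)$-DP in entry $i$ for each $i$. Put $\bar\delta=\sum_i\delta_i$. Draw $\theta$ uniformly, and let $h$ be the output of $\mathcal M$ on i.i.d. examples from $Q^\theta$. With probability at least $1-7/d-4\bar\delta$,*
$$\big|\mathrm{cor}(h,Q^\theta)-\mathbb E_Q[y\bar h(v)]\big|\le1/d.$$

*Proof.* Let $p_\theta$ be the law of $h$ given $\theta$.

*Step 1: a larger sample nearly determines $p_\theta$.* Let $Z$ consist of $t$ blocks of $B=d^8$ independent examples from $Q^\theta$. Given $Z$, let $q_Z$ be the output law when entry $i$ is drawn uniformly from block $i$, independently for each $i$. We claim that
$$\mathbb E\|q_Z-p_\theta\|_1\le\eta:=3/d+2\bar\delta.\tag{2}$$

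Replace $Q^\theta$ by the empirical distributions of the blocks, one entry at a time. At entry $i$, condition on $\theta$ and the earlier blocks. Let $\mu_z$ be the output law with this entry fixed to $z$, and let $\mu=\mathbb E_{z\sim Q^\theta}\mu_z$. Privacy gives $\mu_z(O)\le e\mu(O)+\delta_i$ for all $O$. Hence the pointwise minimum $\nu_z=\min(\mu_z,e\mu)$ satisfies $\|\mu_z-\nu_z\|_1\le\delta_i$.

For each output $o$, the average of $\nu_z(o)$ over block $i$ has standard deviation at most $e\mu(o)/\sqrt B$. The replacement therefore changes the output law by at most $e/\sqrt B+2\delta_i$ in expected $\ell_1$ norm. Summing over $i$ proves (2).

*Step 2: $p_\theta$ hardly depends on $\theta$.* Let $M^*$ be the union of the masks used in $Z$. It is independent of $\theta$, and by (1) it contains each cell with probability at most $tB\rho\le1/2$. Obtain $\tilde\theta$ from $\theta$ by resampling the cells outside $M^*$. Then $(Z,\tilde\theta)$ has the same law as $(Z,\theta)$, so (2) gives $\mathbb E\|p_\theta-p_{\tilde\theta}\|_1\le2\eta$.

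Let $\theta'$ be an independent copy of $\theta$. For every $f:\{\pm1\}^\Lambda\to\mathbb R$, Fourier expansion gives
$$\mathbb E\big(f(\theta)-f(\tilde\theta)\big)^2=2\sum_{A\ne\emptyset}\hat f(A)^2\Pr[A\not\subseteq M^*]\ge\mathrm{Var}f=\tfrac12\mathbb E\big(f(\theta)-f(\theta')\big)^2 .$$
Apply this to $f(\theta)=\mathbb I[p_\theta(o)>u]$, integrate over $u\in[0,1]$, and sum over $o$. We obtain
$$\mathbb E\|p_\theta-p_{\theta'}\|_1\le2\,\mathbb E\|p_\theta-p_{\tilde\theta}\|_1\le4\eta .$$
By convexity, the law of $(h,\theta)$ is within total variation distance $2\eta$ of the product of its marginals.

*Step 3: an independent hypothesis cannot use $w$.* Fix $h$, and put $F(\theta)=\mathrm{cor}(h,Q^\theta)$. Then $F$ is the average over $\omega=(v,y,k)$ of the functions $f_\omega(\theta)=y\,h(v,y\theta_M)$. Since $y\theta$ is uniform, $\mathbb EF=\mathbb E_Q[y\bar h(v)]$.

Each $f_\omega$ is $\pm1$-valued and depends only on the cells in its mask. For $A\neq\emptyset$, the Cauchy–Schwarz inequality and (1) give
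$$\hat F(A)^2=\big(\mathbb E_\omega\,\hat f_\omega(A)\,\mathbb I[A\subseteq M]\big)^2\le\rho\,\mathbb E_\omega\hat f_\omega(A)^2 .$$
Thus $\mathrm{Var}F\le\rho$. By Chebyshev's inequality, the desired bound fails with probability at most $\rho d^2\le1/d$ under the product law. Adding $2\eta$ completes the proof. ∎

In the next two claims, $\alpha\in[1/d,1/30]$, $\varepsilon\in[1/d,1]$, and $\mathcal A$ is an $(\varepsilon,\delta)$-DP $(\alpha,1/4)$-agnostic learner for either class. Its sample size satisfies $n\le d^3/2$ and $n\delta\le10^{-4}$. We write $Q_0$ for the uniform distribution on pairs $(v,y)$.

**Claim 3.4.** *$n=\Omega(d/\alpha^2)$.*

*Proof.* Under $Q_j$, let $v$ be uniform and $\mathbb E[y\mid v]=4\alpha v_j$. Draw $j$ and $\theta$ uniformly and independently, and run $\mathcal A$ on examples from $Q_j^\theta$. Some concept has accuracy $1/2+2\alpha$, so $\mathrm{cor}(h,Q_j^\theta)\ge2\alpha$ with probability at least $3/4$. Applying Lemma 3.3 for each $j$, we get, with probability at least $2/3$,
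$$4\alpha\,\mathbb E_v[v_j\bar h(v)]=\mathbb E_{Q_j}[y\bar h(v)]\ge\alpha .$$
By Parseval's identity, at most 16 indices $i$ satisfy $\mathbb E_v[v_i\bar h(v)]\ge1/4$. Choosing one at random recovers $j$ with probability at least $1/24$.

The sample is obtained from its pairs $(v,y)$ using randomness independent of $j$. Its mutual information with $j$ is therefore at most $n\max_j\chi^2(Q_j\|Q_0)=16\alpha^2n$. Fano's inequality gives
$$\frac1{24}\le\frac{16\alpha^2n+\ln2}{d\ln2},$$
which proves the claim. ∎

**Claim 3.5.** *$n=\Omega(d/\alpha\varepsilon)$.*

*Proof.* Put $s=\lfloor d/2\rfloor$ and $\gamma=30\alpha$. Suppose for a contradiction that $2\varepsilon n\gamma/s\le0.01$.

Define an algorithm $\mathcal M$ whose input is a dataset $T$ of size $s$ together with $n$ further examples. It replaces each further example, independently with probability $\gamma$, by a uniform element of $T$. It then runs $\mathcal A$ on the resulting $n$ examples. This algorithm is $(\varepsilon,\delta)$-DP in each further example. By Lemma 2.5 with $\eta=\gamma/s$, it is $(0.01,2n\delta/s)$-DP in each entry of $T$.

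Draw $\theta$ uniformly and all inputs from $Q_0^\theta$. Lemma 3.3 applies with $\bar\delta\le3n\delta$, and $\mathbb E_{Q_0}[y\bar h(v)]=0$. Hence, with probability at least $0.99$,
$$Q_0^\theta(h)\le(1+\alpha)/2.\tag{3}$$
Applying Lemma 2.6 conditionally on $\theta$ to each entry of $T$ gives
$$\mathbb E\,T(h)\le e^{0.01}\big((1+\alpha)/2+0.01\big)+2n\delta/s<0.6 .$$

On the other hand, given $T$ and $\theta$, the input of $\mathcal A$ is i.i.d. from the mixture $(1-\gamma)Q_0^\theta+\gamma T$. With probability $1-(1-2^{-s})^N\ge0.99$, some $j$ satisfies $v_j=y$ throughout $T$. The concept with parameters $(j,\theta)$ then has accuracy $(1-\gamma)/2+\gamma$ on the mixture. If $\mathcal A$ also succeeds and (3) holds, then $\gamma T(h)\ge\gamma-3\alpha/2$, that is, $T(h)\ge0.95$.

These three events occur together with probability at least $0.7$. Thus $\mathbb E\,T(h)\ge0.665$, a contradiction. ∎

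We can now state the separation formally.

**Theorem 3.6.** *Let $d$ be sufficiently large, $\alpha\in[1/d,1/30]$, $\varepsilon\in[1/d,1]$, and $\beta,\delta\in(0,1/2)$. Both $\mathcal C_d$ and $\overline{\mathcal C}_d$ have the following properties.*

1. *There is an $(\varepsilon,\delta)$-DP $(\alpha,\beta)$-PAC learner with sample complexity $O(d\log(d/\beta\delta)/\varepsilon)$.*
2. *There is a non-private $(\alpha,\beta)$-agnostic learner with sample complexity $O(\log(1/\alpha\beta)/\alpha^2)$.*
3. *Every $(\varepsilon,\delta)$-DP $(\alpha,1/4)$-agnostic learner has sample complexity*
$$\Omega\left(\min\left\{\frac d{\alpha^2}+\frac d{\alpha\varepsilon},\ \frac1\delta\right\}\right).$$

*Proof.* The first two parts are Lemmas 3.2 and 3.1. For the third, note that $d/\alpha^2+d/\alpha\varepsilon\le2d^3$. The bound is therefore immediate if $n>d^3/2$ or $n\delta>10^{-4}$. Otherwise it follows from Claims 3.4 and 3.5. ∎

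## 4 The Transformation under Pure Privacy

Let $\mathcal C$ be any class and let $\alpha\le1/8$. Let $\mathcal A$ be an $\varepsilon$-DP $(\alpha,1/2)$-PAC learner for $\mathcal C$ with sample complexity $m\ge1/\varepsilon$.

Running $\mathcal A$ repeatedly on a fixed input produces a public list of about $e^{\varepsilon m}$ hypotheses that contains a good one (Beimel et al., 2019). Estimating all their accuracies costs $\varepsilon m/\alpha^2$ samples. Running $\mathcal A$ on copies of a single example that a near-optimal concept labels correctly produces a much shorter list, whose logarithmic size is about $\alpha\varepsilon m$. We can afford to evaluate this list, but selecting from it is not private.

We therefore output a member of the long list and use the short lists only to certify its accuracy. A certificate compares it with a member of a short list and subtracts a penalty for their disagreement. Requiring certificates from many examples makes the score insensitive to any one of them.

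Put
$$L=\lceil3\ln(1/\alpha)\rceil,\qquad a=L(1+16\alpha\varepsilon m),\qquad b=a+L\varepsilon m+1.$$
For an example $z$, let $\Pi_z$ be the law of the plurality vote of $L$ independent outputs of $\mathcal A(z,\dots,z)$. Fix an arbitrary example $z_0$ and write $\Pi=\Pi_{z_0}$. By group privacy,
$$\Pi_z\le e^{L\varepsilon m}\,\Pi\qquad\text{for every }z.\tag{4}$$

> **Algorithm 2: $\mathcal A_{\rm Pure}$**
>
> **Input:** datasets $U=(z_1,\dots,z_n)$ and $W$, each of size $n$.
>
> 1. Let $H$ consist of $\lceil e^b\ln(8/\beta)\rceil$ independent draws from $\Pi$.
> 2. For each $i$, let $H_i$ consist of $\lceil2e^a\ln(8n/\beta)\rceil$ independent draws from $\Pi_{z_i}$.
> 3. For $h\in H$, put $\psi_i(h)=\max_{g\in H_i}\{W(h)-\frac12W(g\triangle h)\}$. Let $q(h)$ be the largest $u\ge0$ such that $\psi_i(h)\ge u$ for at least $un$ indices $i$.
> 4. Output $h\in H$ chosen by the exponential mechanism with score $q$, privacy parameter $\varepsilon$, and sensitivity $2/n$.

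**Lemma 4.1 (Privacy of $\mathcal A_{\rm Pure}$).** *Algorithm 2 is $\varepsilon$-DP.*

*Proof.* The list $H$ is independent of the data. With all lists fixed, changing an entry of $W$ changes each $\psi_i(h)$, and hence $q(h)$, by at most $3/2n$.

Changing $z_i$ affects only $H_i$. Fix the other lists. If $u$ qualifies in the definition of $q(h)$ for one value of $H_i$, then $\max(0,u-1/n)$ qualifies for every other value. In both cases Lemma 2.3 applies, and we average over the lists. ∎

For utility, fix $\mathcal D$ and a concept $c$ with $\mathcal D(c)>0$. Say that $h$ *covers* $c$ if $\mathcal D(c\setminus h)\le\alpha$. Different covers may disagree widely outside $c$, which makes the penalty large. We handle this by finding a cover in the long list that is at least as accurate as covers in the short lists. Its extra accuracy pays for the penalty.

**Claim 4.2.** *There is a number $\tau$ such that, for every $z\in c$,*
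$$\Pi\{h\text{ covers }c,\ \mathcal D(h)\ge\tau\}\ge e^{-b}\qquad\text{and}\qquad\Pi_z\{g\text{ covers }c,\ \mathcal D(g)\le\tau\}\ge e^{-a}/2 .$$

*Proof.* Let $z\in c$, and let $P$ be any distribution supported on $c$. The mixture with weight $1-8\alpha$ on $z$ and weight $8\alpha$ on $P$ is realizable. On samples from it, $\mathcal A$ has $P$-error at most $1/8$ with probability at least $1/2$. By Lemma 2.5, $\mathcal A(z,\dots,z)$ has $P$-error at most $1/8$ with probability at least $\frac12e^{-16\alpha\varepsilon m}$.

We apply this to the $L$ outputs in turn, following the boosting analysis of Freund and Schapire (1997). Start with $\mathcal D(\cdot\mid c)$. After each output, multiply the weight of its mistakes by 7. With probability at least $e^{-a}$, every output has error at most $1/8$ under the current normalized weights. The final total weight is then at most $(7/4)^L$.

Every mistake of the plurality vote has had its weight multiplied by at least $7^{L/2}$. The vote therefore has error at most $(\sqrt7/4)^L\le\alpha$ under $\mathcal D(\cdot\mid c)$. This shows that $\Pi_z\{g\text{ covers }c\}\ge e^{-a}$, and (4) gives $\Pi\{h\text{ covers }c\}\ge e^{-b}$.

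Let $\tau$ be the supremum of those $u$ for which $\Pi\{h\text{ covers }c,\ \mathcal D(h)\ge u\}\ge e^{-b}$. Continuity of measure gives the first inequality, and also $\Pi\{h\text{ covers }c,\ \mathcal D(h)>\tau\}\le e^{-b}$. By (4), the latter event has $\Pi_z$-probability at most $e^{-a-1}$. Subtracting this from $e^{-a}$ gives the second inequality. ∎

**Lemma 4.3 (Utility of $\mathcal A_{\rm Pure}$).** *Suppose that*
$$n\ge C\left(\frac{a+\ln(n/\beta)}{\alpha^2}+\frac{b+\ln(1/\beta)}{\alpha\varepsilon}\right).$$
*Then, with probability $1-\beta$, the output satisfies $\mathcal D(h)\ge\mathcal D(c)-7\alpha$.*

*Proof.* Write $\Phi_P(h,g)=P(h)-\frac12P(g\triangle h)$ and $G=\bigcup_iH_i$. Consider the following events.

- $E_1$: The list $H$ contains a cover $h^*$ with $\mathcal D(h^*)\ge\tau$. For each $i$ with $z_i\in c$, the list $H_i$ contains a cover $g_i$ with $\mathcal D(g_i)\le\tau$. We take the first such members.
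- $E_2$: $U(c)\ge\mathcal D(c)-\alpha$.
- $E_3$: $W(g)\le\mathcal D(g)+\alpha$ for all $g\in G$, and $\Phi_W(h^*,g_i)\ge\Phi_{\mathcal D}(h^*,g_i)-\alpha$ whenever $z_i\in c$.
- $E_4$: For all $h\in H$ and $g\in G$,
$$\tfrac12W(h\setminus g)\le\mathcal D(h\setminus g)+\alpha,\qquad \mathcal D(g\setminus h)\le\tfrac32W(g\setminus h)+\alpha .$$
- $E_5$: The selected score is within $\alpha$ of the maximum.

By Claim 4.2, $E_1$ fails with probability at most $\beta/4$. The lists, $h^*$ and the $g_i$ are independent of $W$. Also, $\ln|G|=O(a+\ln(n/\beta))$ and $\ln|H|=O(b+\ln(1/\beta))$. Hoeffding's inequality and a union bound handle $E_2$ and $E_3$. By multiplicative Chernoff bounds, each inequality in $E_4$ fails with probability $e^{-\Omega(\alpha n)}$, which allows a union bound over $H\times G$. Lemma 2.3 handles $E_5$. All five events thus hold with probability $1-\beta$, and we assume them.

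We first show that scores do not overestimate accuracy. For $h\in H$ and $g\in G$,
$$\begin{aligned}\Phi_W(h,g)&=W(g)+\tfrac12W(h\setminus g)-\tfrac32W(g\setminus h)\\&\le\mathcal D(g)+\mathcal D(h\setminus g)-\mathcal D(g\setminus h)+3\alpha=\mathcal D(h)+3\alpha .\end{aligned}$$
If $q(h)>0$, then $q(h)\le\Phi_W(h,g)$ for some $g\in G$. Hence $q(h)\le\mathcal D(h)+3\alpha$ for every $h\in H$.

Next, $h^*$ has a high score. Whenever $z_i\in c$,
$$\Phi_{\mathcal D}(h^*,g_i)=\mathcal D(h^*\cap g_i)+\tfrac12\big(\mathcal D(h^*)-\mathcal D(g_i)\big)\ge\mathcal D(c)-2\alpha .$$
By $E_2$ and $E_3$, this gives $q(h^*)\ge\mathcal D(c)-3\alpha$. The output therefore satisfies
$$\mathcal D(h)\ge q(h)-3\alpha\ge q(h^*)-4\alpha\ge\mathcal D(c)-7\alpha .\qquad∎$$

**Theorem 4.4.** *Let $\alpha\le1/8$. Suppose $\mathcal C$ has an $\varepsilon$-DP $(\alpha,1/2)$-PAC learner with sample complexity $m\ge1/\varepsilon$. Then it has an $\varepsilon$-DP $(8\alpha,\beta)$-agnostic learner with sample complexity*
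$$O\left(\left(\frac m\alpha+\frac1{\alpha^2}\right)\log\frac1{\alpha\beta}\right).$$

*Proof.* Privacy is Lemma 4.1. If every concept has accuracy zero, any output is acceptable. Otherwise apply Lemma 4.3 to a concept of positive accuracy within $\alpha$ of the optimum. The sample size follows from $a/\alpha^2=O(L/\alpha^2+Lm/\alpha)$ and $b=O(L\varepsilon m)$. ∎

Both terms are necessary. Consider the $k\ge2$ constant functions on a single point. The exponential mechanism learns them exactly, with constant confidence, from $m=O(\log k/\varepsilon)$ samples. Now take any $\varepsilon$-DP $(\alpha,1/4)$-agnostic learner with $n$ samples. On uniform labels, it outputs some label $y$ with probability at most $1/k$. If we mix in $y$ with weight $2\alpha$, it must output $y$ with probability at least $3/4$. Lemma 2.5 gives $3/4\le e^{4\alpha\varepsilon n}/k$, so $n=\Omega(m/\alpha)$. The term $1/\alpha^2$ is needed to detect the bias of a coin.

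The factor $1/\alpha$ is also necessary for partial binary classes when $\varepsilon$ is constant. Step 3 of Algorithm 1 alone is a pure learner for $\mathcal C_d$ with $m=O(d/\alpha)$, while Theorem 3.6 gives the lower bound $\Omega(d/\alpha^2)$.

## 5 Tightness of the Separation

It remains to show that no class has a substantially larger gap than those of Section 3. We run the realizable learner on a random realizable subset of the data. Yu, Deng and Liu (2027, Lemma 2.7) use such a subset to extend privacy to unrealizable inputs. We analyze its accuracy by sample compression, as in the non-private reduction of David et al. (2016).

**Theorem 5.1.** *Let $\alpha\le1/8$ and $\delta\le\alpha\varepsilon$. Suppose $\mathcal C$ has an $(\varepsilon,\delta)$-DP $(\alpha,\alpha)$-PAC learner $\mathcal A$ with sample complexity $m\ge1/\varepsilon$. Then it has an $(\varepsilon,\delta)$-DP $(O(\alpha\log(1/\alpha)),1/4)$-agnostic learner with sample complexity $O(m/\alpha+\varepsilon m/\alpha^2)$.*

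*Proof.* Put $s=\lceil2\varepsilon m\rceil$. Following Bun et al. (2015), let $\mathcal A'$ take $s$ examples and run $\mathcal A$ on $m$ draws from them with replacement. By Lemma 2.5, it is $(1,2\delta/\varepsilon)$-DP. Its expected empirical error on realizable inputs is at most $2\alpha$. By Lemma 2.6, its expected error on realizable distributions is at most $8\alpha$.

For a dataset $T$ of any size, let $\mathcal B(T)$ pad $T$ with a fixed dummy example until it has at least $s$ entries, and then run $\mathcal A'$ on $s$ draws with replacement. Adding an example to $T$ changes the sampling distribution by at most $1/s$ in total variation. Lemma 2.5 gives
$$\Pr[\mathcal B(T\circ z)\in O]\le6\Pr[\mathcal B(T)\in O]+12\delta/\varepsilon.\tag{5}$$

Put $t=\lceil s/\alpha\rceil$, $n=\lceil t\max(12/\varepsilon,1/\alpha)\rceil$ and $\lambda=t/n$. On input $S$ of size $n$, give weight $\lambda^{|I|}$ to each $I\subseteq[n]$ for which $S_I$ is realizable, and let $Z(S)$ be the total weight. Our learner draws $I$ in proportion to its weight and outputs $\mathcal B(S_I)$.

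*Privacy.* Let $p(S)$ be the probability of an event $O$. Let $S^-$ be the common part of neighboring datasets $S$ and $S'$. Subsets of realizable sets are realizable, so $Z(S^-)\le Z(S)\le(1+\lambda)Z(S^-)$, and likewise for $S'$. Separating the sets $I$ that contain the differing index, and applying (5) to them, gives
$$p(S)\le(1+6\lambda)p(S^-)+12\lambda\delta/\varepsilon,\qquad p(S^-)\le(1+\lambda)p(S').$$
Since $\lambda\le\varepsilon/12$, we conclude that $p(S)\le e^\varepsilon p(S')+\delta$.

*Utility.* Sorting the indices drawn by $\mathcal B$ does not change its output law. Given $S$ and the coins of $\mathcal A'$, the output is then a hypothesis $h_\mu$ determined by a multiset $\mu$ of $s$ indices from $\{0\}\cup[n]$. Index $0$ stands for the dummy.

Each index belongs to $I$ with probability at most $\lambda$. The output therefore makes at most $s+8\alpha t\le17s$ mistakes on $S_I$ in expectation. Put $u=171s$. By Markov's inequality, with probability at least $0.9$ there is a set $J\subseteq I$ such that
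$$|J|\le u,\qquad\mu\text{ is supported on }J\cup\{0\},\qquad h_\mu\text{ is correct on }S_{I\setminus J}.\tag{6}$$

Fix $S$ and the coins of $\mathcal A'$, which are independent of $I$. Let $\sigma=\max_cS(c)$, so that $Z(S)\ge(1+\lambda)^{n\sigma}$. Call $I$ *bad* if (6) holds for some $J$ and $\mu$ with $S(h_\mu)\le\sigma-\xi$, where $\xi=C\alpha\ln(1/\alpha)$.

For a fixed such pair $(J,\mu)$, the corresponding sets $I$ have total weight at most $\lambda^{|J|}(1+\lambda)^{n(\sigma-\xi)}$. Each $J$ allows at most $2^{u+s}$ multisets, and
$$\sum_{|J|\le u}\lambda^{|J|}\le\alpha^{-u}(1+\alpha\lambda)^n\le\alpha^{-u}e^{\alpha t}.$$
Hence $I$ is bad with probability at most $2^{u+s}\alpha^{-u}e^{\alpha t-\xi t/2}\le0.05$. The output thus satisfies $S(h_\mu)\ge\sigma-\xi$ with probability at least $0.85$.

Finally, each $h_\mu$ is independent of the entries outside $\mu$. There are at most $(2en/s)^s$ multisets, and $s/n\le\alpha^2$. By Hoeffding's inequality, with probability $0.95$ all of them satisfy
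$$\mathcal D(h_\mu)\ge S(h_\mu)-O\big(\alpha\sqrt{\log(1/\alpha)}\big).$$
Applied to one near-optimal concept, the same inequality gives $\sigma\ge\sup_c\mathcal D(c)-O(\alpha)$ with probability $0.95$. A union bound completes the proof. ∎

For the classes of Section 3 at $\delta=d^{-4}$, we may take $m=O(d\log d/\varepsilon)$. Theorem 3.6 then matches both terms of Theorem 5.1 up to logarithmic factors.

## Appendix A: Discussion on the Scope of the Results

Our bounds concern sample complexity only. Both transformations may output improper hypotheses, and neither is efficient in general. Their optimality is a worst-case statement over concept classes, so it does not determine the private agnostic sample complexity of each individual class.

The partial class $\mathcal C_d$ has two labels, but the number of labels of $\overline{\mathcal C}_d$ is doubly exponential in $d\log d$. We have not determined how few labels a total class can have while exhibiting the same separation.
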